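\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LTV}{L_{\mathrm{TV}}}
\newcommand{\eTV}{\epsilon_{\mathrm{TV}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\qk}{q^{(k)}}
\newcommand{\hqk}{\hat q^{(k)}}
\newcommand{\hqK}{\hat q^{(K)}}
\newcommand{\qopt}{\hat q_{\mathrm{opt}}}
\newcommand{\gk}{g^{(k)}}
\newcommand{\dF}{\frac{\delta F}{\delta q}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence of Dual Averaging\\ for Alignment of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
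\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of Kawata, Oko, Nitanda and Suzuki (2025). The theorem says that inexact dual averaging minimizes a convex, KL-regularized functional of a probability density at the rate $\mathcal{O}(1/K)$, up to the approximation error, for any reference distribution. First, a Taylor expansion of one scalar function shows that each iterate nearly minimizes a model of the objective that already contains the current gradient. Next, an induction turns this fact into the rate, with each iterate serving as the comparison point for its predecessors. The resulting bound improves every term of the original one, and it is quadratic rather than linear in the approximation error.
\end{abstract}

\section{Introduction}

Aligning a pre-trained diffusion model means moving its output distribution toward preferred samples while keeping it near the original distribution $\pref$. A standard formulation is to minimize $F(q)+\beta\KL(q\|\pref)$ over densities $q$. Guarantees for Langevin-based solvers depend on isoperimetric constants, which can be very poor when $\pref$ has many modes. \citet{kawata2025} avoided this dependence. They compute a reweighting of $\pref$ by dual averaging (DA), and then sample from it by Doob's $h$-transform. Their main optimization result, Theorem~1 of that paper, is an $\mathcal{O}(1/K)$ rate after $K$ iterations for convex $F$.

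Their proof tracks the optimal values of the DA subproblems. It takes from earlier work the strong convexity of the entropy in $L^1$, which rests on Pinsker's inequality. It then derives a recursion for the optimal values, in which the distance between consecutive iterates appears twice and is eliminated by the AM--GM inequality. The recursion pairs the loss of one iterate with the entropy of the next, so its sum has to be re-indexed and two boundary terms have to be handled. Neither the optimal values nor the distances appear in the conclusion, and so we ask:
\begin{center}
\emph{Does the rate follow directly from the Gibbs form of the iterates,\\ without measuring how far they move?}
\end{center}

It does. We add the $k$th gradient to the subproblem that produced the $k$th iterate, and we leave the temperature unchanged. The iterate remains a minimizer up to a constant error, because the second derivative of a log-partition function is a variance. Each of these enlarged subproblems dominates the previous one plus the current weighted loss, entropy included. An induction then finishes the argument.

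\subsection{Our Contributions}

\begin{itemize}
\item We prove Theorem~1 of \citet{kawata2025} under the original assumptions, including inexact updates. The proof uses one lemma, which follows from Taylor's formula and Jensen's inequality. It quotes no result from optimization or online learning.
\item The same argument gives a sharper bound (Theorem~\ref{thm:main}). The approximation error $\eTV$ is replaced by $\eTV^2$, the hyperparameter $\beta'$ in front of the KL term is replaced by $\beta'-\beta$, and the lower-order term disappears.
\end{itemize}
\citet{kawata2025} also study non-convex objectives and the error of the sampler. Those are separate results, and we do not treat them here.

\subsection{Related work}

\textbf{Mean-field optimization.}\quad
DA is due to \citet{nesterov2009}, and its regularized form to \citet{xiao2010}. \citet{nitanda2021} and \citet{nishikawa2022} carried the method and its analysis through optimal values over to probability measures. The proof of \citet{kawata2025} follows theirs and is the closest earlier work. Rates over measures are also known for other iterations, such as mirror descent \citep{aubin2022}, KL proximal descent \citep{yao2024} and conditional gradient \citep{lavigne2026}.

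\medskip\noindent
\textbf{Online learning and inexact gradients.}\quad
Our ingredients are classical, and our contribution is the way they are combined. The induction is the ``be-the-leader'' argument of \citet{kalai2005}, which we apply to approximate minimizers. Comparing an iterate with the minimizer of a model that includes its own loss is the idea of the Strong FTRL Lemma of \citet{mcmahan2017}. Lemma~\ref{lem:gibbs} merges the Gibbs variational principle with the usual variance proof of Hoeffding's lemma \citep{hoeffding1963}, and can be read as a dual form of Pinsker's inequality. That a gradient taken at a nearby point costs only a quadratic error was observed by \citet{devolder2014}.

Two standard regret bounds come close to the theorem. The general bound of \citet[Theorem~1]{mcmahan2017} is stated in $\mathbb{R}^n$ and relies on strong convexity with respect to a norm. Applied directly to entropy-regularized losses, it also charges for the gradient of the entropy, and the triangle inequality then loses a factor of four in the gradient term. The exponential-weights bound of \citet[Lemma~1]{hoeven2018} works with log-partition functions, as we do. However, it does not control the entropies of the iterates, which are part of our objective.

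\section{Problem Setting}

\textbf{Distributional Optimization.}\quad
We write $\gP$ for the set of probability densities on $\mathbb{R}^d$. Given $\pref\in\gP$, $\beta>0$ and $F\colon\gP\to\mathbb{R}$, the objective is
\[
L(q)=F(q)+\beta H(q),\qquad H(q):=\KL(q\|\pref)\ge 0 .
\]
The functional $F$ has a first variation $\dF(q)$, which is a function on $\mathbb{R}^d$ for each $q$. As in \citet{kawata2025}, $L$ is assumed to have a minimizer $\qopt$. Since $L(\qopt)\le L(\pref)$, we have $H(\qopt)<\infty$. No condition is placed on $\pref$. We use the normalization $\TV(q,q')=\frac12\|q-q'\|_{L^1}$.

\section{The Dual Averaging Algorithm}

We study Option~1 of \citet{kawata2025}, which has a hyperparameter $\beta'>0$. At step $k\ge1$ there is an ideal iterate $\hqk$ and an approximation $\qk\in\gP$ of it, obtained in practice by fitting a neural network. Gradients are evaluated at the approximation. Put
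\[
\gk=\dF(\qk),\qquad G_k=\sum_{j=1}^k j\,g^{(j)},\qquad \lambda_k=\frac{\beta k(k-1)}{2}+\beta' k ,
\]
with $G_0=0$. The ideal iterate is the Gibbs distribution
\begin{equation}\label{eq:da}
\hqk\propto\exp\!\big(-G_{k-1}/\lambda_k\big)\,\pref .
\end{equation}
This is the closed form given by \citet{kawata2025}, whose weights are $w_j^{(k)}=j/\lambda_{k+1}$. In particular $\hat q^{(1)}=\pref$, which is the solution of the first subproblem in their proof. Appendix~\ref{app:init} discusses the initialization further.

\section{Theoretical Analysis}

We work under the conditions of the original theorem.

\begin{assumption}\label{ass}
There are constants $B_F,\LTV>0$ such that, for all $q,q'\in\gP$:
\begin{enumerate}
\item[(i)] $\|\dF(q)\|_\infty\le B_F$;
\item[(ii)] $\|\dF(q)-\dF(q')\|_\infty\le \LTV\,\TV(q,q')$;
\item[(iii)] $F(q)\ge F(q')+\int\dF(q')\,\rd(q-q')$.
\end{enumerate}
\end{assumption}

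\begin{thm}[Convergence of the objective]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\beta'\ge\beta$, and let $\TV(\hqk,\qk)\le\eTV$ for all $k$. Then, for every $K\ge1$ and every $q\in\gP$ with $H(q)<\infty$,
\[
\frac{2}{K(K+1)}\sum_{k=1}^K k\big[L(\hqk)-L(q)\big]
\le 2\LTV\eTV^2+\frac{2(\beta'-\beta)\KL(q\|\pref)+2B_F^2\beta^{-1}}{K+1}.
\]
\end{thm}

Appendix~\ref{app:proof} contains the whole proof. Because $\TV\le1$, we may assume $\eTV\le1$, so that $\eTV^2\le\eTV$. Taking $q=\qopt$ and comparing term by term, we recover the original statement.\footnote{Its printed version writes $q_*$ in the KL term for the density called $\qopt$ in its proof. The product $\LTV\eTV$ does not depend on how $\TV$ is normalized.}

\begin{cor}[Theorem~1 of \citealp{kawata2025}]\label{cor}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac{2}{K(K+1)}\sum_{k=1}^K k\big[L(\hqk)-L(\qopt)\big]
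\le 2\LTV\eTV+\frac{2B_F}{K(K+1)}+\frac{2\beta'\KL(\qopt\|\pref)+2B_F^2\beta^{-1}}{K}.
\]
\end{cor}

Theorem~\ref{thm:main} shows that an accuracy $\eTV=\mathcal{O}(K^{-1/2})$ is enough for the rate $\mathcal{O}(1/K)$, whereas Corollary~\ref{cor} requires $\eTV=\mathcal{O}(K^{-1})$. For $\beta'=\beta$, the bound does not involve the divergence of the optimum from $\pref$ at all. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The steps of the original proof and of ours.}\label{tab}
\small
\begin{tabular}{p{2.1cm}p{6.7cm}p{4.6cm}}
\toprule
 & \citet{kawata2025} & This paper\\
\midrule
One iteration & Pinsker's inequality; a strong convexity lemma (proof quoted); H\"older and AM--GM applied to $\hat q^{(k+1)}-\hqk$ & Taylor's formula and Jensen's inequality (Lemma~\ref{lem:gibbs})\\[2pt]
Accumulation & a recursion for optimal values; a telescoping sum with re-indexed entropies; bounds on the first and last values & one induction, starting from $0\le0$\\[2pt]
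Inexactness & convexity, with error $2\LTV\eTV$ & convexity, with error $2\LTV\eTV^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We derived the convergence rate of inexact DA for convex alignment objectives from one property of Gibbs distributions: they remain nearly optimal when a bounded function is added to the potential. The proof is elementary and gives a sharper bound. Like the original theorem, it needs a uniformly bounded first variation. Objectives whose first variation contains the ratio $\pref/q$, such as that of Direct Preference Optimization, would require a further argument.

\appendix

\section{Convergence Analysis}

\textbf{Overview.}\quad
Section~\ref{app:proof} proves the lemma on Gibbs distributions and then Theorem~\ref{thm:main}. Section~\ref{app:init} is a supplement on the first iterate, and neither Theorem~\ref{thm:main} nor Corollary~\ref{cor} depends on it.

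\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lem}\label{lem:gibbs}
Let $G$ and $g$ be bounded measurable functions and let $\lambda>0$. Put $\mu\propto e^{-G/\lambda}\pref$ and $J(q)=\E_q[G+g]+\lambda H(q)$. Then, for every $q\in\gP$ with $H(q)<\infty$,
\[
J(\mu)\le J(q)+\frac{\|g\|_\infty^2}{2\lambda}.
\]
\end{lem}

\begin{proof}
Let $\varphi(t)=-\lambda\log\E_{\pref}[e^{-(G+tg)/\lambda}]$ and $\mu_t\propto e^{-(G+tg)/\lambda}\pref$. By boundedness we may differentiate under the integral:
\[
\varphi'(t)=\E_{\mu_t}[g],\qquad \varphi''(t)=-\mathrm{Var}_{\mu_t}(g)/\lambda\ge-\|g\|_\infty^2/\lambda .
\]
Since $G+\lambda\log(\mu/\pref)$ equals the constant $\varphi(0)$, Taylor's formula gives
\[
J(\mu)=\varphi(0)+\varphi'(0)\le\varphi(1)+\|g\|_\infty^2/(2\lambda).
\]
Finally $\varphi(1)\le J(q)$, because restricting the integral to $\{q>0\}$ and applying Jensen's inequality gives
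\[
e^{-\varphi(1)/\lambda}\ge\E_q\big[e^{-(G+g)/\lambda}\,\pref/q\big]\ge e^{-J(q)/\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $q$ ranges over densities with $H(q)<\infty$. These include every $\hqk$, since $G_{k-1}$ is bounded. Define the linearized loss $\ell_k(q)=\E_q[\gk]+\beta H(q)$ and the model
\begin{equation}\label{eq:J}
J_k(q):=\E_q[G_k]+\lambda_kH(q)=\sum_{j=1}^k j\,\ell_j(q)+(\beta'-\beta)k\,H(q).
\end{equation}
As $\beta'\ge\beta$, we have $J_{k-1}+k\ell_k\le J_k$ and $\lambda_k\ge\beta k^2/2$. Apply Lemma~\ref{lem:gibbs} with $(G,g,\lambda)=(G_{k-1},k\gk,\lambda_k)$. Then $\mu=\hqk$ by \eqref{eq:da}, and Assumption~\ref{ass}(i) yields
\begin{equation}\label{eq:near}
J_k(\hqk)\le J_k(q)+B_F^2/\beta\qquad\text{for all }q.
\end{equation}

We claim that
\begin{equation}\label{eq:ind}
\sum_{k=1}^K k\,\ell_k(\hqk)\le J_K(q)+KB_F^2/\beta\qquad\text{for all }q.
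\end{equation}
Both sides vanish for $K=0$. For $K\ge1$, use the claim for $K-1$ at the point $\hqK$, then $J_{K-1}+K\ell_K\le J_K$, and then \eqref{eq:near}:
\[
\sum_{k=1}^K k\,\ell_k(\hqk)-\frac{(K-1)B_F^2}{\beta}
\le J_{K-1}(\hqK)+K\ell_K(\hqK)
\le J_K(\hqK)
\le J_K(q)+\frac{B_F^2}{\beta}.
\]
This proves \eqref{eq:ind}.

It remains to pass from $\ell_k$ to $L$. By Assumption~\ref{ass}(iii),
\[
F(\hqk)-F(\qk)\le\int\dF(\hqk)\,\rd(\hqk-\qk),\qquad
F(\qk)-F(q)\le\int\gk\,\rd(\qk-q).
\]
By Assumption~\ref{ass}(ii), replacing $\dF(\hqk)$ with $\gk$ changes the first integral by at most $\LTV\eTV\cdot2\eTV$. Adding the two inequalities and the entropy terms, we obtain
\begin{equation}\label{eq:lin}
L(\hqk)-L(q)\le\ell_k(\hqk)-\ell_k(q)+2\LTV\eTV^2 .
\end{equation}
Multiply by $k$ and sum. By \eqref{eq:ind} and \eqref{eq:J},
\begin{equation}\label{eq:sum}
\sum_{k=1}^K k\big[L(\hqk)-L(q)\big]\le K(K+1)\LTV\eTV^2+K(\beta'-\beta)H(q)+KB_F^2/\beta .
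\end{equation}
Dividing by $K(K+1)/2$ completes the proof.
\end{proof}

\subsection{The first iterate}\label{app:init}

\citet{kawata2025} take $q^{(1)}$ from a randomly initialized network, so one may prefer to assume $\TV(\hqk,\qk)\le\eTV$ only for $k\ge2$. Corollary~\ref{cor} remains true in that case, for any $q^{(1)}\in\gP$.

Indeed, the accuracy hypothesis entered only in \eqref{eq:lin}. For $k=1$, use instead convexity at $\hat q^{(1)}=\pref$, followed by Lemma~\ref{lem:gibbs} with $G=0$, $g=\dF(\pref)-g^{(1)}$ and $\lambda=2\beta$. Since $\|g\|_\infty\le2B_F$,
\[
\big[L(\pref)-L(q)\big]-\big[\ell_1(\pref)-\ell_1(q)\big]\le\E_{\pref}[g]-\E_q[g]\le2\beta H(q)+B_F^2/\beta .
\]
The right-hand side of \eqref{eq:sum} therefore grows by at most $2\beta H(q)+B_F^2/\beta$. As $K(\beta'-\beta)+2\beta\le(K+1)\beta'$, the weighted average is at most $2\LTV\eTV^2+(2\beta'H(q)+2B_F^2\beta^{-1})/K$. With $\eTV\le1$ and $q=\qopt$, this implies the bound of Corollary~\ref{cor}.

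The \emph{ideal} first iterate, in contrast, must be $\pref$ for the original statement to hold. Take $F=0$ and exact updates. Then $\qopt=\pref$, and the right-hand side of Corollary~\ref{cor} tends to zero as $B_F\downarrow0$. The left-hand side equals $2\beta H(\hat q^{(1)})/(K(K+1))$, which is positive unless $\hat q^{(1)}=\pref$.

\end{document}
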